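# Sharp Learning Rates of Robust Support Vector Classifiers as a Function of the Scale Parameter

Claude

*Autonomous unpublished manuscript*

**Robust support vector classifiers (RSVC) replace the squared hinge loss with a smooth nonconvex loss that has a scale parameter $\sigma$. This letter asks how small $\sigma$ must be before the replacement improves the rate at which a decision boundary is learned from $m$ randomly flipped labels. We consider the gaussian kernel and polynomial boundaries in dimension $d$ with margin exponent $\beta$. Up to logarithmic factors, and uniformly in the loss, the worst-case excess misclassification error of the best tuned RSVC is $m^{-1}(1+m\tau)^{d/(d+\beta)}$. Here $\tau$ is an explicit index of the loss, which is also the order of the error floor of linear RSVC. For the one-sided Welsch loss, $\tau\asymp e^{-4/\sigma^2}$. No fixed $\sigma$ therefore improves the exponent of the squared hinge loss, and the dimension-free rate $m^{-1+o(1)}$ is reached if and only if $\limsup\sigma^2\log m\le4$. The one-sided Cauchy loss reaches that rate if and only if $\sigma\le\exp(-m^{1-o(1)})$. The lower bound already holds for a hyperplane, simultaneously for all bandwidths and all regularization parameters above any fixed power of $1/m$.**

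## 1 Introduction and Motivation

Feng, Yang, Huang, Mehrkanoon, and Suykens (2016) introduced RSVC with two examples, the one-sided Welsch and Cauchy losses,

$$\sigma^2\big(1-e^{-(1-yt)_+^2/\sigma^2}\big)\qquad\text{and}\qquad\sigma^2\log\big(1+(1-yt)_+^2/\sigma^2\big).$$

As $\sigma\to\infty$, both tend to the squared hinge loss of L2-SVM. In their motivating experiment, 10% of the labels of a planar data set are flipped. With a gaussian kernel, the boundary found by L2-SVM is then visibly distorted, while that of RSVC is not. They explain this through the small weights given to large residuals, and they note the difficulty of making the explanation quantitative.

Random flips do not change the Bayes rule, and all three losses are Fisher consistent. It is thus natural to look for the advantage of RSVC in its learning rate. How small must $\sigma$ be for RSVC to learn the boundary at a faster rate than L2-SVM? Does it matter which of the two losses is used? We answer both questions by determining the worst-case rate for every $\sigma$, including values that depend on the sample size.

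**1.1 Learning Rates of Gaussian Kernel Classifiers.** For the hinge loss, the analysis begun by Steinwart and Scovel (2007) gives the upper bound $m^{-\beta/(d+\beta)+\epsilon}$, for every $\epsilon>0$, under bounded noise and a margin condition with exponent $\beta$ (Steinwart & Christmann, 2008; Hamm & Steinwart, 2021). Localization can replace $d$ by $d-1$ (Blaschzyk & Steinwart, 2022), and corrupted labels are treated by Cannings, Fan, and Samworth (2020). For general bounded nonconvex losses, Wang (2026) obtained gaussian kernel rates that agree with those he obtained for convex losses. It has also long been known that losses close to the misclassification loss can give rates near $1/m$ (Shen, Tseng, Zhang, & Wong, 2003). These upper bounds do not locate the transition between the two behaviors, nor do they tell on which side of it RSVC lies.

**1.2 Lower Bounds under Label Noise.** Long and Servedio (2010) showed that random flips defeat convex potentials over linear classes. Further negative results for convex losses are due to Ben-David, Loker, Srebro, and Sridharan (2012) and Awasthi, Balcan, Haghtalab, and Urner (2015) and, for kernels under agnostic noise, to Daniely, Linial, and Shalev-Shwartz (2014). Symmetric losses tolerate flips (Ghosh, Manwani, & Sastry, 2015), while van Rooyen, Menon, and Williamson (2015) gave numerical evidence that some other nonconvex losses do not. We know of no earlier matching bounds that describe how the rate of a nonconvex kernel classifier depends on its loss.

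**1.3 Approach and Contributions.** A function with bandwidth $h$ can pass from $-1$ to $+1$ within a distance much smaller than $h$, but only by overshooting these values nearby. Flipped points in the overshoot layer then have large residuals. We show that the price the loss charges for this determines the rate. Our contributions are as follows:

- We define the overshoot index $\tau$ of a loss and prove upper and lower bounds on the error of RSVC in terms of $\tau$. They agree up to logarithmic factors.
- We compute $\tau$ for the Welsch and Cauchy losses at all scales. The two losses turn out to require very different values of $\sigma$.
- We prove the lower bound for all tuning parameters at once and for every stationary point that is no worse than a constant function.
- We show that $\tau$ is also the order of the worst-case limiting error of linear RSVC.

Section 2 fixes the setting, and section 3 states the rates. Sections 4 and 5 prove the upper and lower bounds, and section 6 concludes. Computations for specific losses are in the appendix.

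## 2 Robust Support Vector Classifiers under Label Flips

**2.1 The Noise Model.** Let $\mathcal X=[-1,1]^d$. Fix a flip probability $\eta\in(0,1/2)$, an integer $k\ge1$, and numbers $\beta>0$ and $A\ge4^\beta+1$.

**Definition 1.** *The class $\mathcal P$ consists of the distributions $\rho$ of $(X,Y)$ on $\mathcal X\times\{-1,+1\}$ for which there is a polynomial $q$, of degree at most $k$ and with coefficients in $[-1,1]$, such that*

1. *$Y=\varepsilon\operatorname{sgn}q(X)$, where the sign $\varepsilon$ is independent of $X$ and equals $-1$ with probability $\eta$;*
2. *$\rho_{\mathcal X}(|q|\le t)\le At^\beta$ for all $t>0$, where $\rho_{\mathcal X}$ is the law of $X$.*

The basic case, with $k=\beta=1$, is a hyperplane under a bounded density. The Bayes rule is $f_c=\operatorname{sgn}q$. The excess misclassification error of $f$ equals $(1-2\eta)\operatorname{err}(f)$, where

$$\operatorname{err}(f):=\rho_{\mathcal X}(\operatorname{sgn}f\ne f_c).$$

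**2.2 A Family of Smooth Losses and Their Overshoot Index.** We write a loss as a function of the margin, $\ell(t)=\varphi((1-t)_+)$, and normalize it by $\varphi(2)=1$. The normalization only rescales the regularization parameter. At a point where $f_cf=t$, the expected loss is

$$Q(t):=(1-\eta)\ell(t)+\eta\ell(-t).$$

**Assumption 1.** The following conditions hold with a constant $B$:

1. $\varphi\in C^1[0,\infty)$, $\varphi(0)=0$, $\varphi(2)=1$, and the weight function $\psi(s):=\varphi'(s)/s$ is bounded, nonnegative, and nonincreasing on $(0,\infty)$.
2. $Q$ attains its minimum over $\mathbb R$ at some $t^\star\in[0,1]$ and is nondecreasing on $[t^\star,\infty)$. Moreover, $D:=Q-Q(t^\star)$ satisfies $(\ell(t)-\ell(t^\star))^2\le BD(t)$ for $0\le t\le1$.

Condition 2 is the usual variance condition for fast rates. Condition 1 makes $v\mapsto\varphi(\sqrt v)$ concave. Hence, for $s>0$, $s'\ge0$, and $\kappa\ge1$,

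$$s\varphi'(s)\le2\varphi(s),\qquad\varphi(\kappa s)\le\kappa^2\varphi(s),\qquad\varphi(s')\le\varphi(s)+\tfrac12\psi(s)(s'^2-s^2).\tag{2.1}$$

**Definition 2.** *The overshoot index of $\varphi$ is*

$$\tau(\varphi):=\inf_{M\ge1}\big\{D(M)+M^{-\beta}\big\}.$$

The first term is the price of overshooting to the level $M$. The second is the relative mass of the layer in which such a function is still close to zero. Taking $M=1$ shows that $\tau(\varphi)\le3/2$. Since $\eta\varphi(1+t^\star)\le Q(t^\star)\le Q(1)=\eta$, we have

$$\eta\big(\varphi(1+M)-1\big)\le D(M)\le\eta\big(\varphi(1+M)-\varphi(1+t^\star)\big),\qquad M\ge1.\tag{2.2}$$

Separating the cases $M\le2$ and $M>2$ gives

$$\tau(\varphi)\ge\min\{2^{-\beta},\ \eta(\varphi(3)-1)\}.\tag{2.3}$$

In particular, $\tau(\varphi)>0$ whenever the weights never vanish.

**Example 1.** The normalized Welsch loss is $\varphi^W_\sigma(s)=(1-e^{-s^2/\sigma^2})/(1-e^{-4/\sigma^2})$.

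**Example 2.** The normalized Cauchy loss is $\varphi^C_\sigma(s)=\log(1+s^2/\sigma^2)/\log(1+4/\sigma^2)$.

In both examples, $\sigma=\infty$ stands for the squared hinge loss $s^2/4$.

**Example 3.** The one-sided biweight loss with cutoff $\sqrt2$ is $\varphi^T(s)=1-(1-s^2/2)_+^3$.

**Proposition 1.** *Examples 1 to 3 satisfy assumption 1 for all $\sigma\in(0,\infty]$, with $B$ depending only on $\eta$. With $\Theta=\log(1+4/\sigma^2)$ and implied constants depending only on $\eta$ and $\beta$,*

$$\tau(\varphi^W_\sigma)\asymp e^{-4/\sigma^2},\qquad\tau(\varphi^C_\sigma)\asymp\frac{\log(2+\Theta)}{1+\Theta},\qquad\tau(\varphi^T)=0.$$

The proof is given in the appendix.

**2.3 Formulation of the Classifiers.** Let $\mathcal H_h$, with norm $\|\cdot\|_h$, be the reproducing kernel Hilbert space of $\mathcal K_h(x,x')=\exp(-|x-x'|^2/(2h^2))$. Given an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$, RSVC minimizes

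$$J(f):=\mathcal E_{\mathbf z}(f)+\lambda\|g\|_h^2,\qquad\mathcal E_{\mathbf z}(f):=\frac1m\sum_{i=1}^m\ell(y_if(x_i)),$$

over $f=g+b$ with $g\in\mathcal H_h$ and $b\in\mathbb R$. A minimizer exists by the representer theorem, since one may assume $|b|\le\|g\|_h+1$. We denote any measurable choice of minimizer by $f_{\mathbf z}$.

Fix any $a\ge4+2/\beta$. A tuning rule selects $h>0$ and $\lambda\ge m^{-a}$ as functions of the sample. The worst-case error of the best tuned RSVC is

$$e_m(\varphi):=\inf_{\text{tuning rules}}\ \sup_{\rho\in\mathcal P}\ \mathbb E\operatorname{err}(f_{\mathbf z}).$$

We define $e_m^{\rm lin}(\varphi)$ in the same way for linear RSVC, where $g(x)=\theta^\top x$ and the penalty is $\lambda|\theta|^2$.

Throughout, $L=\log m$. The letters $c,C,c_1,\dots$ denote positive constants that depend only on $d,k,\eta,\beta,A,B$, and $a$, and $m$ is assumed to exceed such a constant. In particular, no constant depends on $\sigma$.

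## 3 Learning Rates of the Classifiers

**3.1 The Rate as a Function of the Loss.** Put

$$r_m(\tau):=\frac{(1+m\tau)^{d/(d+\beta)}}m.$$

**Theorem 1.** *For every loss that satisfies assumption 1,*

$$cL^{-3d-6}\,r_m(\tau(\varphi))\le e_m(\varphi)\le CL^{2d+1}\,r_m(\tau(\varphi)).$$

Since the bounds are uniform in the loss, proposition 1 gives the following answer to our questions.

**Corollary 1.** *Let $\sigma=\sigma_m$.*

1. *For the Welsch loss, if $4/(\sigma_m^2\log m)\to\kappa\in[0,\infty]$, then*
$$e_m=m^{-\frac{\beta+d\min\{\kappa,1\}}{\beta+d}+o(1)}.$$
*Moreover, $e_m=m^{-1+o(1)}$ if and only if $\limsup\sigma_m^2\log m\le4$.*
2. *For the Cauchy loss, the same formula holds when $\sigma_m=\exp(-m^\kappa)$ with $0\le\kappa<\infty$. Every sequence $\sigma_m\ge\exp(-m^{o(1)})$ gives the exponent $\beta/(\beta+d)$ of L2-SVM. Moreover, $e_m=m^{-1+o(1)}$ if and only if $\sigma_m\le\exp(-m^{1-o(1)})$.*

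Table 1: Rates for $\beta=1$, up to Logarithmic Factors ($0<\kappa\le1$).

| Loss | Scale | $\tau$ | Worst-case error |
|---|---|---|---|
| Squared hinge | none | $1$ | $m^{-1/(d+1)}$ |
| Welsch or Cauchy | fixed $\sigma$ | $1$ | $m^{-1/(d+1)}$ |
| Welsch | $\sigma^2=4/(\kappa\log m)$ | $m^{-\kappa}$ | $m^{-(1+\kappa d)/(d+1)}$ |
| Cauchy | any power of $1/m$ | $1$ | $m^{-1/(d+1)}$ |
| Cauchy | $\sigma=\exp(-m^\kappa)$ | $m^{-\kappa}$ | $m^{-(1+\kappa d)/(d+1)}$ |
| Biweight | fixed | $0$ | $m^{-1}$ |

Thus neither nonconvexity nor boundedness of the loss suffices to remove the dimension from the exponent. The last row shows that smoothness is not the obstacle.

**3.2 A Lower Bound for All Parameters at Once.** The lower bound persists even if the parameters are chosen with knowledge of the true error.

**Theorem 2.** *Let $\tau\in(0,1]$ satisfy $(m\tau)^{d/(d+\beta)}\ge L^{3d+6}$. There is a $\rho\in\mathcal P$ whose boundary is a hyperplane, whose marginal has a density (bounded by $C$ if $\beta\ge1$), and which has the following property. Fix any set of at most $m$ losses that satisfy assumption 1 and $\tau(\varphi)\ge\tau$. With probability at least $1-C/L$, for all these losses, all $h>0$, and all $\lambda\ge m^{-a}$, every stationary point $f$ of $J$ with $J(f)\le\inf_{b\in\mathbb R}J(b)$ satisfies*

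$$\operatorname{err}(f)\ge cL^{-3d-6}\,r_m(\tau).$$

**3.3 Connection with Linear RSVC.** The overshoot index also describes the linear classifier.

**Theorem 3.** *Let $k=1$, and let $\varphi$ satisfy assumption 1. Then $e_m^{\rm lin}(\varphi)\le C(\tau(\varphi)+L/m)$. If $\tau(\varphi)\ge C'L/m$ for a suitable constant $C'$, then $e_m^{\rm lin}(\varphi)\ge c\,\tau(\varphi)$.*

Up to logarithms, the kernel rate is therefore a weighted geometric mean of the error of linear RSVC and $1/m$.

## 4 Upper Bounds

**4.1 A Basic Inequality.** We need two auxiliary lemmas.

**Lemma 1.** *There are $t_0,c_0\in(0,1)$, depending only on $\eta$, such that $D(t)\ge c_0$ for all $t\le t_0$. In particular, $t^\star>t_0$. Moreover, for $|t|\le1$,*

$$(\ell(t)-\ell(t^\star))^2+(\ell(-t)-\ell(-t^\star))^2\le CD(t).$$

**Proof.** Put $\nu=1-2\eta$. By equation 2.1, $Q(0)=\varphi(1)\in[1/4,1]$. The last inequality there, with $s=1$, yields

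$$Q(\nu)\le Q(0)-\tfrac12\nu^2\psi(1),\qquad Q(1)\le\tfrac12\big(\varphi(1)+\tfrac32\psi(1)\big)\le Q(0)-\tfrac18+\tfrac34\psi(1).$$

Using the first bound if $\psi(1)\ge1/12$ and the second otherwise, we get $D(0)\ge\delta:=\nu^2/24$.

For $t\le0$, we have $D(t)\ge Q(t)-Q(-t)=\nu(\ell(t)-\ell(-t))$. Hence $Q(t)\ge\ell(-t)\ge Q(0)-D(t)/\nu$, and so $D(t)\ge\nu\delta/2$. For $0\le t\le\delta/4$, we have $Q(t)\ge\varphi(1-t)\ge(1-t)^2\varphi(1)\ge Q(0)-\delta/2$. We can thus take $t_0=\delta/4$ and $c_0=\nu\delta/2$.

For $t\in[-1,0]$, the last claim follows because both squares are at most 1. For $t\in[0,1]$, it follows from condition 2, the bound $D(t)\le1$, and the identity

$$\eta(\ell(-t)-\ell(-t^\star))=D(t)-(1-\eta)(\ell(t)-\ell(t^\star)).\qquad\square$$

**Lemma 2.** *Let $h\ge h_0$, $\|g\|_h\le m^a$, and $n=\lceil(a+2)L\rceil$. On any ball of radius $h_0/3$, the function $g$ is within $m^{-2}$ of its Taylor polynomial of degree $n$ at the center.*

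**Proof.** By the reproducing property for derivatives, a $j$th derivative of $g$ in a unit direction is bounded by $\|g\|_h\sqrt{(2j-1)!!}\,h^{-j}\le m^aj!\,h_0^{-j}$. The Taylor remainder is therefore at most $m^a3^{-n-1}\le m^{-2}$. $\square$

The next result controls both the set where the margin is small and the set where it overshoots. Covering by piecewise Taylor polynomials is a standard device (van der Vaart & van Zanten, 2009). We add a dilation step, because the Lipschitz constants of our losses are unbounded as $\sigma\to0$. Let $f^\star:=t^\star f_c$.

**Proposition 2.** *Let $\rho\in\mathcal P$, $h_0\in(0,1]$, $1\le M\le m^a$, and $\Gamma=h_0^{-d}L^{d+1}$. With probability at least $1-m^{-2}$, every $f=g+b$ such that $\|g\|_h\le m^a$ for some $h\ge h_0$ satisfies*

$$c\Big[\rho_{\mathcal X}\big(f_cf\le\tfrac{t_0}2\big)+\min\{D(M),1\}\,\rho_{\mathcal X}(f_cf\ge M+1)\Big]\le\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f^\star)+\frac{C\Gamma}m.\tag{4.1}$$

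*The same holds with $\Gamma=L$ for the affine functions $\theta^\top x+b$ with $|\theta|\le m^a$.*

**Proof.** Let $\bar\ell=\min\{\ell,2/\eta\}$ and $Z_t=\bar\ell(\varepsilon t)-\ell(\varepsilon t^\star)$, with $\varepsilon$ as in definition 1. We claim that for all real $t$,

$$|Z_t|\le2/\eta,\qquad\mathbb EZ_t\ge\min\{D(t),1\},\qquad\mathbb EZ_t^2\le C\,\mathbb EZ_t.\tag{4.2}$$

The first bound is clear. For the second, either the truncation is inactive and $\mathbb EZ_t=D(t)$, or $\mathbb E\bar\ell(\varepsilon t)\ge2\ge Q(t^\star)+1$. The third follows from lemma 1 when $t\le1$. When $t>1$, write $Z_t=Z_1+\zeta$ with $0\le\zeta\le2/\eta$. Then $\mathbb EZ_t^2\le2\mathbb EZ_1^2+(4/\eta)\mathbb E\zeta\le C\,\mathbb EZ_t$.

Let $\tilde f$ be $f$ clipped to $[-M-1,M+1]$, so that $\ell(y\tilde f)\le\ell(yf)$. Since $|g|\le Cm^a$ on $\mathcal X$, every such $\tilde f$ also arises from an offset with $|b|\le Cm^a$. Partition $\mathcal X$ into at most $Ch_0^{-d}$ cubes of diameter at most $h_0/3$. By lemma 2, $g+b$ is then within $m^{-2}$ of a uniform-norm ball of radius $Cm^a$ in a fixed space of piecewise polynomials, of dimension at most $Ch_0^{-d}L^d$. By the volume bound, the functions $\tilde f$ have a $1/m$-net $\mathcal N$ in the uniform norm with $\log|\mathcal N|\le C\Gamma$. For affine functions, the dimension is $d+1$, and the same conclusion holds with $\Gamma=L$.

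Given $f$, choose $\pi\in\mathcal N$ within $1/m$ of $\tilde f$, and put $\hat f=(1+2/m)\pi$. Then $1-y\hat f\le(1+2/m)(1-y\tilde f)$ for $y=\pm1$. Equation 2.1 gives

$$\bar\ell(y\hat f)\le(1+2/m)^2\,\bar\ell(y\tilde f)\le\ell(yf)+C/m.$$

By equation 4.2, Bernstein's inequality, and a union bound over $\mathcal N$, with probability at least $1-m^{-2}$ all the functions $\hat f$ satisfy

$$\frac1m\sum_{i=1}^m\bar\ell(y_i\hat f(x_i))-\mathcal E_{\mathbf z}(f^\star)\ge\frac12\int\min\{D(f_c\hat f),1\}\,d\rho_{\mathcal X}-\frac{C\Gamma}m.$$

Finally, $f_cf\le t_0/2$ implies $f_c\hat f\le t_0$, and $f_cf\ge M+1$ implies $f_c\hat f\ge M$. Lemma 1 and the monotonicity of $D$ on $[1,\infty)$ give equation 4.1. $\square$

**4.2 A Steep Comparison Function.** Steinwart and Scovel (2007) approximate the Bayes rule by its convolution with a gaussian. We insert a steep multiple of $q$ near the boundary before convolving.

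Write $\tau=\tau(\varphi)$ and $\bar\tau=\tau+1/m$. There is an $M\in[16,m^{1/\beta}]$ with

$$D(M)+M^{-\beta}\le C\bar\tau.\tag{4.3}$$

To see this, take $M\ge1$ with $D(M)+M^{-\beta}\le\bar\tau$. If $M>m^{1/\beta}$, replace it by $m^{1/\beta}$. If $M<16$, then $\bar\tau\ge16^{-\beta}$, and we can replace $M$ by 16 because $D(16)\le\varphi(17)\le C$.

**Lemma 3.** *Let $h=(1+m\tau)^{-1/(d+\beta)}/L$. There is an $f_0\in\mathcal H_h$ with $m^{-a}\|f_0\|_h^2\le1/m$ and $\int D(f_cf_0)\,d\rho_{\mathcal X}\le Cr_m(\tau)$.*

**Proof.** Let $G$ be a standard gaussian vector, and let $\nabla^2$ be the Laplacian. The polynomial $\tilde q=\sum_{j\ge0}(-h^2\nabla^2/2)^jq/j!$ satisfies $\mathbb E\tilde q(x+hG)=q(x)$, and $|\tilde q-q|\le Ch^2$ on $[-2,2]^d$. Note that $hL\le1$. Put $w=C_1hL$, with $C_1$ so large that $|\tilde q-q|\le w/4$ on $[-2,2]^d$ and

$$|q(x+hG)-q(x)|\le w/4\qquad\text{for }x\in\mathcal X,\ |G|\le L.$$

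Define $F=0$ outside $[-2,2]^d$. Inside this cube, let

$$F=\begin{cases}M\tilde q/(4w),&|q|\le2w,\\(t^\star+1/m)\operatorname{sgn}q,&|q|>2w.\end{cases}$$

Then $|F|\le M$. Set

$$f_0(x)=\mathbb EF(x+hG)=(2\pi h^2)^{-d/2}\int F(x')\mathcal K_h(x,x')\,dx'.$$

We have $\|f_0\|_h\le CMh^{-d}\le Cm^{1+1/\beta}L^d$, which proves the first claim.

The event $|G|>L$ has probability at most $e^{-cL^2}$, while $M$ and $1/w$ are bounded by powers of $m$. Its contribution to each estimate below is therefore at most $1/m$. By symmetry, consider $x\in\mathcal X$ with $q(x)\ge0$, and suppose $|G|\le L$:

- If $q(x)\le w$, then $F(x+hG)=M\tilde q(x+hG)/(4w)$, so $|f_0(x)-Mq(x)/(4w)|\le1/m$. Hence $|f_0(x)|\le3$ if $q(x)\le8w/M$, and $1\le f_0(x)\le M$ otherwise.
- If $w<q(x)\le3w$, then $F(x+hG)$ either equals $t^\star+1/m$ or lies in $[M/8,7M/8]$. Hence $t^\star\le f_0(x)\le M$.
- If $q(x)>3w$, then $F(x+hG)=t^\star+1/m$. Hence $t^\star\le f_0(x)\le t^\star+2/m$.

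By equation 2.1, $D\le4$ on $[-3,3]$ and $D\le C/m$ on $[t^\star,t^\star+2/m]$. By condition 2, $D\le D(M)$ on $[t^\star,M]$. Consequently,

$$\int D(f_cf_0)\,d\rho_{\mathcal X}\le4A(8w/M)^\beta+A(3w)^\beta D(M)+\frac Cm\le C\Big(\bar\tau(hL)^\beta+\frac1m\Big)\le Cr_m(\tau).\qquad\square$$

**Proof of the Upper Bounds in Theorems 1 and 3.** Take $h$ as in lemma 3 and $\lambda=m^{-a}$. Since $J(f_{\mathbf z})\le J(0)\le1$, proposition 2 applies to $f_{\mathbf z}$ with $h_0=h$. On its event, $J(f_{\mathbf z})\le J(f_0)$ gives

$$c\operatorname{err}(f_{\mathbf z})\le\mathcal E_{\mathbf z}(f_0)-\mathcal E_{\mathbf z}(f^\star)+C\Gamma/m.$$

The right-hand side is always at least $-1$, so the exceptional event contributes at most $Cm^{-2}$ when we take expectations. Thus

$$\mathbb E\operatorname{err}(f_{\mathbf z})\le C\int D(f_cf_0)\,d\rho_{\mathcal X}+C\Gamma/m.\tag{4.4}$$

Here $\Gamma/m=L^{2d+1}r_m(\tau)$, and the upper bound in theorem 1 follows.

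For linear RSVC, take $f_0=Mq/(d+1)$, whose penalty is at most $1/m$. We have $0\le f_cf_0\le M$ everywhere, and $f_cf_0\ge1$ unless $|q|<(d+1)/M$. By equation 4.3, the integral in equation 4.4 is at most $C\bar\tau$, and now $\Gamma=L$. $\square$

## 5 Lower Bounds

The hard distribution has much mass on the positive side of a hyperplane and a light slab on the negative side. At a large bandwidth, misclassifying the slab costs less than the overshoot needed to classify it. The distribution also has a sparse region, in which RSVC follows the flipped labels at a small bandwidth.

**5.1 The Hard Distribution.** Write $x=(\xi,u)$ with $\xi\in[-1,1]$ and $u\in[-1,1]^{d-1}$, and let $q(x)=\xi$. Given $\tau\in(0,1]$, $\Delta\in(0,1/4]$, and an integer $n\ge3$, put

$$M=(2/\tau)^{1/\beta},\qquad\gamma=\frac{t_0\Delta}{4000Mn^2}.$$

If $\tau(\varphi)\ge\tau$, then definition 2 gives

$$D(M)\ge\tau/2.\tag{5.1}$$

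Let $\mu$ be the law under which $u$ is uniform and, independently, $\xi$ has the distribution function $(4\xi)^\beta$ on $[0,1/4]$. Let $S=\{-2\gamma\le\xi\le-\gamma\}$ and $U=\{|\xi|\ge1/2\}$. For $0<p\le\min\{\gamma^\beta,1/4\}$, define

$$\rho_{\mathcal X}=(1-2p)\,\mu+p\operatorname{Unif}(S)+p\operatorname{Unif}(U).\tag{5.2}$$

For $t<1/4$, we have $\rho_{\mathcal X}(|\xi|\le t)\le(4t)^\beta+p\mathbf 1_{t\ge\gamma}\le At^\beta$. For $t\ge1/4$, this bound is trivial. Hence $\rho\in\mathcal P$. Its density is bounded by $C$ if $\beta\ge1$.

The set $\{\xi<0\}$ has mass $3p/2$. By Chebyshev's inequality, with probability at least $1-C/(mp)$ it contains at most $3mp$ sample points. Suppose that this happens and that $J(f)\le\inf_bJ(b)$. Comparison with the constant $t^\star$ gives $J(f)\le1$ and $\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f^\star)\le3p$. If $f$ also satisfies equation 4.1, then equation 5.1 yields

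$$\mu(f\le t_0/2)+\tau\,\mu(f\ge M+1)\le C(p+\Gamma/m).\tag{5.3}$$

**5.2 A Quick Change of Sign Requires Overshoot.** We use two classical facts about a polynomial $P$ of degree at most $n$ on an interval $I$ (Borwein & Erdélyi, 1995, section 5.1). By the Remez inequality, if $|P|\le K$ outside a subset of $I$ of relative measure at most $\omega<1$, then

$$\max_I|P|\le K\Big(\frac{1+\sqrt\omega}{1-\sqrt\omega}\Big)^n.$$

By Markov's inequality, $\max_I|P'|\le2n^2\max_I|P|/|I|$. The idea of limiting the change of a kernel classifier across a narrow margin through polynomial approximation appears in Daniely et al. (2014). Here the loss controls only the measure of the overshoot set, which is why the Remez inequality is needed.

**Lemma 4.** *There is a constant $c_1$ with the following property. Let $f$ be continuous, and suppose that each function $\xi\mapsto f(\xi,u)$ is within $t_0/16$ of a polynomial of degree at most $n$ on $[-\Delta,\Delta]$. If*

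$$\mu(f\le t_0/2)+\tau\,\mu(f\ge M+1)\le c_1\tau\Delta^\beta n^{-2\beta-2},\tag{5.4}$$

*then $f>0$ on at least half of the volume of $S$.*

**Proof.** Call $u$ bad if either of the following holds:

1. $f(\xi,u)\le t_0/2$ for all $\xi\in[0,\gamma]$.
2. The set $\{\xi\in[0,\Delta]:|f(\xi,u)|>M+1\}$ has length at least $\Delta/n^2$.

In the first case, $[0,\gamma]$ has conditional $\mu$-mass $(4\gamma)^\beta\ge c\tau\Delta^\beta n^{-2\beta}$. In the second case, the set meets $[\Delta/(2n^2),\Delta]$ in length at least $\Delta/(2n^2)$. On that interval, the density of $\xi$ is at least $c\Delta^{\beta-1}n^{-2\beta}$.

Since $\tau\le1$, the left-hand side of equation 5.4, conditioned on a bad $u$, is at least $c\tau\Delta^\beta n^{-2\beta-2}$ in both cases. For small $c_1$, the bad $u$ thus have probability at most $1/2$. When $d=1$, this says that the only line is not bad.

Fix a $u$ that is not bad. Let $P$ be its approximating polynomial, and let $I=[-2\gamma,\Delta]$. Then $|P|\le M+2\le3M$ outside a subset of $I$ of length at most $2\gamma+\Delta/n^2\le2|I|/n^2$. The two inequalities above give $|P|\le3e^4M$ and $|P'|\le6e^4Mn^2/\Delta$ on $I$. Some $\xi_1\in[0,\gamma]$ has $f(\xi_1,u)>t_0/2$. For $\xi\in[-2\gamma,-\gamma]$, it follows that

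$$f(\xi,u)\ge\frac{t_0}2-\frac{t_0}8-3\gamma\cdot\frac{6e^4Mn^2}\Delta\ge\frac{t_0}8.\qquad\square$$

**5.3 Proofs of the Lower Bounds.**

**Proof of Theorem 2.** In equation 5.2, choose

$$h_0=\Big(\frac{L^{d+2\beta+4}}{m\tau}\Big)^{1/(d+\beta)},\quad\Delta=\frac{h_0}3,\quad n=\lceil(a+2)L\rceil,\quad N=h_0^{-d}L^{-d-1},\quad p=\frac Nm.$$

Since $d(d+2\beta+4)/(d+\beta)\le2d+4$, we have

$$N\ge(m\tau)^{d/(d+\beta)}L^{-3d-5}\ge L.$$

Put $r=h_0L$. Then $Nr^d=1/L$, so $r$ and $h_0$ tend to zero. With $\Gamma=h_0^{-d}L^{d+1}$,

$$p\le\Gamma/m=\tau h_0^\beta L^{-2\beta-3}.\tag{5.5}$$

As $\gamma^\beta\ge c\tau h_0^\beta L^{-2\beta}$, the choice of $p$ is admissible. Also, $\tau\ge1/m$, so $M\le(2m)^{1/\beta}\le m^a$. It suffices to show that $\operatorname{err}(f)\ge cp/L$.

*Case 1: $h\ge h_0$.* Apply proposition 2 to each of the losses, and take a union bound. Since $J(f)\le1$, we have $\|g\|_h\le m^a$. Thus, with probability at least $1-C/L$, equation 5.3 holds for all the functions in question. By equation 5.5, its right-hand side is smaller than that of equation 5.4 for large $m$. Lemmas 2 and 4 give $\operatorname{err}(f)\ge p/2$.

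*Case 2: $h<h_0$.* Let $U_\pm=\{0.6\le\pm\xi\le0.9,\ \|u\|_\infty\le0.9\}$. Balls of radius $3r$ centered in these boxes lie in $U$. Call a sample point isolated if no other sample point is within distance $3r$ of it.

In each box, the number of sample points with flipped labels is binomial with mean $c_2N$. The expected number of nonisolated sample points in the boxes is at most $CN^2r^d=CN/L$. By the Chebyshev and first-moment bounds, with probability at least $1-C/L$ each box contains at least $c_2N/4$ isolated points with flipped labels. This event does not depend on $\varphi$, $h$, or $\lambda$.

Let $f=g+b$ be stationary with $J(f)\le1$. Put $s_i=(1-y_if(x_i))_+$ and $\alpha_i=\varphi'(s_i)\ge0$. The stationarity equations are

$$g=\frac1{2m\lambda}\sum_i\alpha_iy_i\mathcal K_h(\cdot,x_i),\qquad\sum_i\alpha_iy_i=0.$$

Since $\varphi'(0)=0$, they imply $2\lambda\|g\|_h^2=m^{-1}\sum_i\alpha_i(1-s_i)$. By equation 2.1,

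$$\frac1m\sum_i\alpha_i=2\lambda\|g\|_h^2+\frac1m\sum_is_i\varphi'(s_i)\le2J(f)\le2.$$

Choose the box whose flipped label $y$ satisfies $yb\ge0$. Let $x_j$ be an isolated point of that box with a flipped label, and let $|x-x_j|\le r$. For $i\ne j$, we have $|x-x_i|\ge2r$, so $\mathcal K_h(x,x_i)\le e^{-L^2}\mathcal K_h(x,x_j)$. Hence

$$y_jf(x)\ge|b|+\frac{\mathcal K_h(x,x_j)}{2m\lambda}\big(\alpha_j-2me^{-L^2}\big).$$

This is positive unless both $\alpha_j\le2me^{-L^2}$ and $|b|\le e^{-L^2}/\lambda$. If both held, we would have $|f(x_j)|\le3m^ae^{-L^2}$, and thus $1/2\le s_j\le1+t_0\le1+t^\star$. Equations 5.1, 2.2, and 2.1 would then give

$$\frac1{2m}\le D(M)\le\varphi(1+M)-\varphi(s_j)\le\alpha_j(1+M)^2\le8m^{2a+1}e^{-L^2},$$

which is false for large $m$.

Therefore $f$ misclassifies the whole ball of radius $r$ around $x_j$. There are at least $c_2N/4$ such balls. They are disjoint, and each has mass at least $cpr^d$. We conclude that $\operatorname{err}(f)\ge cNpr^d=cp/L$. $\square$

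**Proof of the Lower Bound in Theorem 1.** Put $\tau=\min\{\tau(\varphi),1\}$, so that $r_m(\tau)\ge r_m(\tau(\varphi))/2$. If the hypothesis of theorem 2 holds, that theorem applies to $f_{\mathbf z}$ and gives the claim. Otherwise $r_m(\tau)\le2L^{3d+6}/m$, and it suffices to show that $e_m(\varphi)\ge1/(8m)$.

This is the usual two-point argument. Put mass $1-1/m$ at $(1,0)$ and mass $1/m$ at $(-1,0)$, and consider $q=\xi$ and $q=1$. With probability at least $1/4$, the light point is not sampled. On this event, the sample has the same law in both cases, and any prediction at the light point is wrong in one of them. $\square$

**Proof of the Lower Bound in Theorem 3.** Use equation 5.2 with $\tau=\min\{\tau(\varphi),1\}$, $\Delta=1/4$, $n=3$, and $p=c_3\tau$. This is admissible for small $c_3$, because $\gamma^\beta$ is a constant multiple of $\tau$. Choose first $c_3$ small and then $C'$ large. With probability at least $1/2$, equation 5.3 holds with $\Gamma=L$ for all $\lambda\ge m^{-a}$, and it implies equation 5.4. Affine functions satisfy the approximation hypothesis of lemma 4, so $\operatorname{err}(f_{\mathbf z})\ge p/2$ on this event. $\square$

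## 6 Conclusion

We determined, up to logarithmic factors, the worst-case rate at which gaussian kernel RSVC learns a polynomial boundary from randomly flipped labels. The loss enters only through its overshoot index. For the Welsch loss, the exponent moves from that of L2-SVM to its optimal value as $4/\sigma^2$ grows from $o(\log m)$ to $\log m$. For the Cauchy loss, no polynomially small scale changes the exponent. A smooth loss that is constant beyond the residual $\sqrt2$ attains the optimal exponent at a fixed scale.

The results have three limits. The hard distribution depends on $m$ and has unbalanced classes, so gains of RSVC on a particular data set are not excluded. Regularization parameters below every power of $1/m$ are not covered. Finally, the upper bounds concern global minimizers, and we do not know whether iterative reweighting attains them when $\sigma$ is small.

## Appendix: Proof of Proposition 1

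For every loss that satisfies condition 1, $Q(-t)\ge Q(t)$ when $t\ge0$, and $Q$ is nondecreasing on $[1,\infty)$. Condition 1 is immediate for the three examples, so it suffices to study $Q$ on $[0,1]$.

**A.1 The Variance Condition for Examples 1 and 2.** For $s\in(0,1]$, put

$$t=1-s,\qquad\bar s=2-s,\qquad v=\log(\bar s/s),\qquad\chi(s)=\varphi'(\bar s)/\varphi'(s).$$

With $R=(1-\eta)/\eta>1$, we have

$$\frac d{ds}Q(1-s)=(1-\eta)\varphi'(s)\big(1-\chi(s)/R\big).\tag{A.1}$$

Moreover, $\chi(0+)=\infty$, $\chi(1)=1$, and $\chi\le\bar s/s$. We claim that

$$-s(\log\chi)'(s)\ge c\qquad\text{whenever }\chi(s)\ge\sqrt R,\tag{A.2}$$

with $c$ depending only on $\eta$. At such a point, $v\ge\frac12\log R$, so $t=\tanh(v/2)$ is also bounded below.

For the Welsch loss, $\log\chi=v-4t/\sigma^2$, so $\chi\ge1$ implies $4/\sigma^2\le v/t$. Using $\sinh v=2t/(s\bar s)$, we get

$$-s(\log\chi)'=\frac2{\bar s}-\frac{4s}{\sigma^2}\ge\frac2{\bar s}\Big(1-\frac v{\sinh v}\Big)\ge c.$$

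This includes $\sigma=\infty$. For the Cauchy loss,

$$-s(\log\chi)'=\frac{\sigma^2-s^2}{\sigma^2+s^2}+\frac s{\bar s}\cdot\frac{\sigma^2-\bar s^2}{\sigma^2+\bar s^2}.$$

This expression increases with $\sigma$, and $\chi>1$ implies $\sigma^2\ge s\bar s$. Its value at $\sigma^2=s\bar s$ is $2t^2/\bar s\ge c$. This proves equation A.2.

It follows that $\{\chi\ge\sqrt R\}$ is an interval $(0,s_1]$ and that it contains a unique $s^\star$ with $\chi(s^\star)=R$. It also follows that $1-\chi(s)/R$ has the sign of $s-s^\star$ and has absolute value at least $c\min\{1,|\log(s/s^\star)|\}$. Since $s\varphi'(s)\le2$ on $(0,1]$,

$$|\varphi(s)-\varphi(s^\star)|\le2\min\{1,|\log(s/s^\star)|\}.$$

Integrating equation A.1 from $s^\star$ to $s$ therefore gives

$$Q(1-s)-Q(1-s^\star)\ge c\big(\varphi(s)-\varphi(s^\star)\big)^2.$$

Together with the sign of equation A.1, this proves condition 2 with $t^\star=1-s^\star$.

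**A.2 The Overshoot Index of Examples 1 and 2.** For the Welsch loss, $\varphi(3)-1\ge e^{-4/\sigma^2}$, so equation 2.3 gives the lower bound. The upper bound is trivial for $\sigma\ge1/2$. For $\sigma<1/2$,

$$\log\chi(\sigma^2)\le\log(2/\sigma^2)-4/\sigma^2+4<0,$$

so $s^\star\le\sigma^2$. Letting $M\to\infty$ in equation 2.2 gives

$$\tau(\varphi)\le\frac{e^{-(2-\sigma^2)^2/\sigma^2}}{1-e^{-4/\sigma^2}}\le Ce^{-4/\sigma^2}.$$

For the Cauchy loss, $\varphi(3)-1$ is positive and continuous in $\sigma\in(0,\infty]$. Hence $\tau(\varphi)\asymp1$ when $\Theta$ is bounded. For large $\Theta$, we have $\sigma\le1$, and equation 2.2 gives

$$\frac\eta\Theta\log\frac{(1+M)^2}5\le D(M)\le\frac{2\log(1+M)}\Theta.$$

The choice $M=\Theta^{1/\beta}$ yields $\tau(\varphi)\le C\log\Theta/\Theta$. Conversely, if $M\le\Theta^{1/(2\beta)}$, then $M^{-\beta}\ge\Theta^{-1/2}$. Otherwise, $D(M)\ge c\log\Theta/\Theta$. This proves the matching lower bound.

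**A.3 Example 3.** The concave function $v\mapsto\varphi(\sqrt v)$ vanishes at zero and is therefore subadditive. For $t\in[0,1]$, it follows that

$$\ell(t)+\ell(-t)\ge\varphi\big(\sqrt{2+2t^2}\big)=1.$$

Hence $Q(t)\ge\eta+(1-2\eta)\ell(t)$ on $[0,1]$, while $Q=\eta$ on $[1,\infty)$. Condition 2 thus holds with $t^\star=1$ and $B=1/(1-2\eta)$, and $\tau(\varphi)=0$. The same argument applies to every loss that satisfies condition 1 and is constant on $[\sqrt2,\infty)$. $\square$

## References

Awasthi, P., Balcan, M.-F., Haghtalab, N., & Urner, R. (2015). Efficient learning of linear separators under bounded noise. In *Proceedings of the 28th Conference on Learning Theory*. arXiv:1503.03594

Ben-David, S., Loker, D., Srebro, N., & Sridharan, K. (2012). Minimizing the misclassification error rate using a surrogate convex loss. In *Proceedings of the 29th International Conference on Machine Learning*. arXiv:1206.6442

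Blaschzyk, I., & Steinwart, I. (2022). Improved classification rates for localized SVMs. *Journal of Machine Learning Research, 23*. arXiv:1905.01502

Borwein, P., & Erdélyi, T. (1995). *Polynomials and polynomial inequalities*. New York: Springer.

Cannings, T. I., Fan, Y., & Samworth, R. J. (2020). Classification with imperfect training labels. *Biometrika, 107*(2), 311–330.

Daniely, A., Linial, N., & Shalev-Shwartz, S. (2014). The complexity of learning halfspaces using generalized linear methods. In *Proceedings of the 27th Conference on Learning Theory*. arXiv:1211.0616

Feng, Y., Yang, Y., Huang, X., Mehrkanoon, S., & Suykens, J. A. K. (2016). Robust support vector machines for classification with nonconvex and smooth losses. *Neural Computation, 28*, 1217–1247.

Ghosh, A., Manwani, N., & Sastry, P. S. (2015). Making risk minimization tolerant to label noise. *Neurocomputing, 160*, 93–107.

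Hamm, T., & Steinwart, I. (2021). Adaptive learning rates for support vector machines working on data with low intrinsic dimension. *Annals of Statistics, 49*(6), 3153–3180.

Long, P. M., & Servedio, R. A. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning, 78*(3), 287–304.

Shen, X., Tseng, G. C., Zhang, X., & Wong, W. H. (2003). On ψ-learning. *Journal of the American Statistical Association, 98*(463), 724–734.

Steinwart, I., & Christmann, A. (2008). *Support vector machines*. New York: Springer.

Steinwart, I., & Scovel, C. (2007). Fast rates for support vector machines using gaussian kernels. *Annals of Statistics, 35*(2), 575–607.

van der Vaart, A. W., & van Zanten, J. H. (2009). Adaptive Bayesian estimation using a gaussian random field with inverse gamma bandwidth. *Annals of Statistics, 37*(5B), 2655–2675.

van Rooyen, B., Menon, A. K., & Williamson, R. C. (2015). Learning with symmetric label noise: The importance of being unhinged. In *Advances in neural information processing systems, 28*. arXiv:1505.07634

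Wang, Z. (2026). *A general theory of outcome weighted learning for individualized treatment rules*. arXiv:2603.10204
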